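# Multi-Label Learning with Pooled Complementary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—In *multi-label learning with multiple complementary labels* (ML-MCL), each instance carries a set of labels known to be irrelevant. A simple way to obtain such a set is to ask $t$ annotators for one *complementary label* (CL) each and to pool their answers. We determine how many annotators this requires. If an instance has at most $m$ relevant labels, a risk-consistent estimator exists exactly when $t\ge m$. It relies on duplicate answers: when the number of distinct CLs is chosen independently of the true labels, many CLs leave the same worst-case bias as one. With $K$ labels and no cardinality bound, learning a class of $2^d$ classifiers to excess risk $\varepsilon$ from $n\ge d/\varepsilon^3$ instances takes
$$\Theta\Big(\min\Big\{K,\ K^{1/3}\log^{2/3}\tfrac1\varepsilon+\sqrt{K/\log(n/d)}\,\log\tfrac1\varepsilon\Big\}\Big)$$
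annotators per instance. More instances can therefore replace annotators, but only down to the order $K^{1/3}$. We also find the exact profile of this threshold: if $t^3/K\to\tau$, the least possible worst-case bias tends to $\frac12e^{-\sqrt{8\tau}/3}$.

**Index Terms**—Complementary label learning, multi-label learning, multiple annotators, risk-consistent estimator, polynomial approximation.

## 1 Introduction

In *multi-label learning* (MLL), an instance may have several relevant labels, and listing all of them is costly. A cheaper form of supervision is a complementary label, which names one irrelevant label. Gao et al. [2] studied the case in which this label is uniform among the irrelevant ones. The ML-MCL paradigm [1] extends their model by first drawing a size $s$ and then a uniform set of $s$ irrelevant labels.

There is another way to pass from one CL to several: repeat the single-CL question with different annotators. Both procedures are used in multi-class benchmarks, where synthetic CLs are sampled without repetition and real datasets carry three human answers per instance [5]. The difference appears minor, since pooling also gives a uniform set of irrelevant labels once its size is known. One might expect its only effect to be that some answers are wasted on duplicates.

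In MLL, however, duplicates carry information that is otherwise missing. To weight a CL correctly, the learner must know how many irrelevant labels it was chosen from. This number varies between instances, and it governs how often annotators agree. We therefore ask: *how many single-CL annotators per instance does MLL require?*

Estimating the number of irrelevant labels of one instance takes about $\sqrt K$ answers, by the birthday bound. We show that learning can succeed with far fewer, even when most instances receive no duplicate. Our contributions are the following:

- We characterize the least possible bias of a risk estimator and show that it vanishes exactly when $t\ge m$. The argument also shows that the risk identity stated in [1] does not hold in general.
- We determine the required number of annotators up to absolute constants, jointly in the number of labels, the sample size, the size of the hypothesis class and the accuracy.
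- We compute the limiting bias at the critical scale $t\asymp K^{1/3}$, including the constant in the exponent.

Section 2 discusses earlier work. Section 3 introduces the model and the estimator, Section 4 states the two main theorems, and Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

Our results connect complementary label learning, inference about hidden sets, and polynomial approximation.

### 2.1 Complementary Label Learning

In multi-class classification, unbiased risk estimators are known for one CL [3] and for several [4]. There the number of irrelevant labels is always $K-1$, so our question does not arise. The uniform multi-label models are those of [1], [2]. Wang et al. [6] obtain consistent methods when each irrelevant label is reported with an instance-independent probability. That condition generally fails under pooling, where the probability depends on the number of irrelevant labels.

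### 2.2 Sampling from Hidden Sets

Artstein and Shapira [7] ask when several independent points from each realization of a random set determine its distribution. They give a rank criterion, together with examples in which many points are needed. Their observation model is the closest to ours, but they do not study bias or sample size.

For a single set, Harris [8] gives an unbiased estimator of its size when the number of draws is at least that size. A constant-factor estimate takes on the order of the square root of the size [9]. For a population of binomial parameters, Vinayak et al. [11] show that many individuals compensate logarithmically for few trials. Our finite-sample bounds use Chebyshev estimators and moment matching in the manner of Wu and Yang [10].

### 2.3 Polynomials at Reciprocals of Integers

The exponent $1/3$ for polynomials bounded at the points $1/k$ comes from quantum query complexity, in work of Zhandry [12] and Aaronson et al. [13]. Chen et al. [14] prove a related interpolation inequality. These results give orders of magnitude, and the exponent itself is not our discovery. We add the tight dependence on sample size and accuracy, which requires control of the magnitude of the estimator as well as its degree, and the exact limit at the threshold.

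## 3 Learning with Pooled Complementary Labels

This section describes how pooled CLs are generated and reduces risk estimation to a counting problem.

### 3.1 Preliminaries

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$. An instance $\boldsymbol x\in\mathcal X$ and its relevant set $Y$ follow an unknown distribution $p(\boldsymbol x,Y)$. We assume only that $1\le|Y|\le m$ for a known $m\le K-1$. The choice $m=K-1$ allows every nonempty proper subset, as in [1]. Write
$$Z=\mathcal Y\setminus Y,\qquad k=|Z|\in I:=\{K-m,\dots,K-1\}.$$

The risk of $\boldsymbol f:\mathcal X\to[0,1]^K$ is
$$R(\boldsymbol f)=\frac1K\,\mathbb E\Big[\sum_{y\in Y}\ell_y(\boldsymbol x)+\sum_{y\in Z}\bar\ell_y(\boldsymbol x)\Big].\tag{1}$$
Here $\ell_y,\bar\ell_y\in[0,1]$ are the losses of $f_y(\boldsymbol x)$ when $y$ is relevant and irrelevant, respectively. Our lower bounds use the *mean absolute error* (MAE) loss, $\ell_y=1-f_y$ and $\bar\ell_y=f_y$, which is the Hamming loss for binary predictions. Logarithms are natural.

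### 3.2 Data Generation Process

Given $(\boldsymbol x,Y)$, the $t\ge1$ annotators return independent uniform elements $\bar y_1,\dots,\bar y_t$ of $Z$. The learner sees $n$ independent instances with their answers. Let $\bar Y=\{\bar y_1,\dots,\bar y_t\}$.

The *pattern* is the partition of the annotators into groups that gave the same answer. A *counter* is a real function $g$ of the pattern. Its mean when $|Z|=k$ is denoted by $\mathbb E_kg$.

**Lemma 1.** *Given $(\boldsymbol x,Y)$, put $u=1/k$. Each pattern with $s$ blocks has probability*
$$u^{t-s}\prod_{i=1}^{s-1}(1-iu).\tag{2}$$
*Given also the pattern, the answers of the blocks form a uniform sequence of $s$ distinct elements of $Z$. The functions $k\mapsto\mathbb E_kg$ are exactly the functions $Q(1/k)$, where $Q$ is a polynomial of degree less than $t$.*

Appendix A contains the proof. Pooling thus produces a uniform set of CLs of a random size, as in [1], except that the law of the size now depends on $k$.

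### 3.3 The Risk-Consistent Estimator

We use a counter as a substitute for $k$. Define
$$\bar{\mathcal L}_g=\frac1K\Big[\sum_{y\in\mathcal Y}\ell_y(\boldsymbol x)+\frac{g}{|\bar Y|}\sum_{y\in\bar Y}\big(\bar\ell_y(\boldsymbol x)-\ell_y(\boldsymbol x)\big)\Big],\qquad \bar R_g(\boldsymbol f)=\mathbb E\bar{\mathcal L}_g.\tag{3}$$
The estimator is *risk-consistent* if $\bar R_g=R$ for every admissible distribution. Set
$$b(g)=\frac1K\max_{k\in I}|\mathbb E_kg-k|,\qquad \Delta_t=\frac1K\min_{\deg Q<t}\ \max_{k\in I}|k-Q(1/k)|.\tag{4}$$

**Theorem 2.**

1. *For every counter and classifier, $|\bar R_g(\boldsymbol f)-R(\boldsymbol f)|\le b(g)$. Moreover, $\min_gb(g)=\Delta_t$.*
2. *$\Delta_t=0$ if and only if $t\ge m$. If $t<m$, there are two distributions that give the same law of annotated data, but whose MAE risks at $\boldsymbol f\equiv\boldsymbol 1$ differ by $2\Delta_t$.*
3. *If $t<m\le K/2$, then $\big(\frac{m}{4eK}\big)^t\le\Delta_t\le\big(\frac m{2K}\big)^t$.*

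Appendix B contains the proof. By parts 1 and 2, $\Delta_t$ is the least worst-case bias among all risk estimators, whatever their form. For example, when $m=t=2$, risk consistency is achieved by
$$g=2K-3-(K-1)(K-2)\,\mathbb I(\bar y_1=\bar y_2).$$

Suppose instead that the size $s$ is independent of $Y$, as in [1], with $s\le K-m$ so that the CL set always exists. Let $Y$ be independent of $\boldsymbol x$, and uniform either among singletons or among $m$-sets. In both cases $\bar Y$ is a uniform $s$-subset of $\mathcal Y$, yet the MAE risks at $\boldsymbol f\equiv\boldsymbol 1$ differ by $(m-1)/K=2\Delta_1$. No such size distribution improves on the worst-case bias of a single CL.

In particular, the identity in [1, Theorem 3] cannot hold for all distributions. It rests on [1, Lemma 2], whose proof replaces $\sum_Yp(\boldsymbol x,Y)$ by $(2^K-2)p(\boldsymbol x,Y)$.

### 3.4 Estimation Error Bound

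Let $\mathcal F$ contain at most $2^d$ classifiers, where $d\ge1$ is an integer. Let $\boldsymbol f_n$ minimize the sample average of Eq. (3) over $\mathcal F$. The *excess risk* of a learner with output $\hat{\boldsymbol f}$ is $\mathbb ER(\hat{\boldsymbol f})-\min_{\mathcal F}R$. Learners may be randomized and may output classifiers outside $\mathcal F$.

**Theorem 3.** *The excess risk of $\boldsymbol f_n$ is at most*
$$2b(g)+\Big(1+\frac{\|g\|_\infty}K\Big)\sqrt{\frac{2d}n}.\tag{5}$$
*If $t<m$, there is a class of two classifiers for which every learner has worst-case MAE excess risk at least $m\Delta_t/(4K)$, for every $n$.*

Appendix C contains the proof. Hence $m$ annotators give the rate $\mathcal O(1/\sqrt n)$, while fewer do not permit distribution-free consistency.

## 4 The Number of Annotators

From now on $m=K-1$, so exact consistency takes $K-1$ annotators. Two questions remain:

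1) How many annotators are needed if excess risk $\varepsilon$ is acceptable?
2) How does the unavoidable bias behave at the point where it begins to fall?

Let $t^*(K,n,d,\varepsilon)$ be the least $t$ with the following property. For every instance space, every choice of losses in Eq. (1), and every class of at most $2^d$ classifiers, some learner has excess risk at most $\varepsilon$ under every distribution.

**Theorem 4.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for all $K\ge3$, $d\ge1$, $0<\varepsilon\le\varepsilon_0$ and $n\ge d/\varepsilon^3$. With $\lambda=\log(1/\varepsilon)$ and $L=\log(n/d)$,*
$$c\,t_0\le t^*(K,n,d,\varepsilon)\le C\,t_0,\qquad t_0=\min\Big\{K,\ K^{1/3}\lambda^{2/3}+\lambda\sqrt{K/L}\Big\}.\tag{6}$$
*The upper bound is attained by minimizing Eq. (3) with an explicit counter.*

Appendix D contains the proof. For fixed $\varepsilon$, Eq. (6) becomes
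$$t^*\asymp\max\Big\{K^{1/3},\ \sqrt{K/\log(n/d)}\Big\}.$$
The birthday bound is therefore the right order only while $n/d$ stays bounded. Larger samples reduce the requirement until $\log(n/d)$ reaches the order $K^{1/3}$. Beyond that point the obstacle is the bias $\Delta_t$, whose limit we can compute exactly.

**Theorem 5.** *If $K\to\infty$ and $t^3/K\to\tau\in(0,\infty)$, then*
$$\Delta_t\longrightarrow\frac12\exp\Big(-\frac{\sqrt{8\tau}}3\Big).\tag{7}$$

Appendix E contains the proof. Since $\Delta_t$ is nonincreasing in $t$, the least number of annotators giving a fixed bias $\varepsilon\in(0,\frac12)$ is
$$(1+o(1))\Big(\frac{9K}8\Big)^{1/3}\log^{2/3}\frac1{2\varepsilon}.$$
With $o(K^{1/3})$ annotators the bias tends to $\frac12$, which is achievable without any annotation.

Exchanging relevant and irrelevant labels preserves the constraint $1\le|Y|\le K-1$. Theorems 4 and 5 therefore also hold when each annotator supplies one uniform *relevant* label, the pooled form of single-positive learning [15].

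## 5 Conclusion

We determined how many single-CL annotators are needed for MLL. Exact consistency takes as many annotators as there are possible label cardinalities. Without a cardinality bound, any fixed small excess risk takes between the orders $K^{1/3}$ and $K^{1/2}$, depending on the sample size.

The analysis assumes independent, uniform and error-free annotators, and we have not tested the estimators experimentally. The lower bounds of Section 4 use instances with many relevant labels. For sparse label sets, Theorem 2 bounds the bias, but the optimal finite-sample tradeoff remains open. So do the sharp constants in Theorem 4.

## Appendix A: The Proof of Lemma 1

All $k^t$ answer sequences are equally likely. Those with a given pattern of $s$ blocks correspond to the $k(k-1)\cdots(k-s+1)$ sequences of $s$ distinct elements of $Z$. This proves the first two claims.

Eq. (2) has degree $t-1$ in $u$, so every $\mathbb E_kg$ has degree less than $t$. Conversely, for $0\le j<t$, the first $j+1$ answers coincide with probability $u^j$. Linear combinations of the indicators of these events give every polynomial of degree less than $t$. □

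We will also use the following consequence. Given a distribution $\pi$ on $I$, its *symmetric model* draws $k\sim\pi$ and then a uniform $k$-subset $Z$ of $\mathcal Y$. Given the pattern, the distinct answers are then a uniform sequence of distinct elements of $\mathcal Y$, whatever $\pi$ is. Hence the total variation distance between the answers under two symmetric models equals that between their patterns.

## Appendix B: The Proof of Theorem 2

Let $J\ge1$. For a compact $U\subset(0,\infty)$, put
$$E_J(U)=\min_{\deg Q<J}\ \max_{\kappa\in U}|\kappa-Q(1/\kappa)|.$$
Chebyshev's formula for the best approximation of a reciprocal [16] states that, for $0<a<N$,
$$E_J([a,N])=\frac{N-a}2\Big(\frac{\sqrt N-\sqrt a}{\sqrt N+\sqrt a}\Big)^{J-1}.\tag{8}$$
For nodes $\kappa_0>\dots>\kappa_J>0$, define
$$\nu_i=\frac{\kappa_i^{J-1}}{\prod_{j\ne i}(\kappa_i-\kappa_j)},\qquad \Lambda(\boldsymbol\kappa)=\sum_i|\nu_i|=\sum_i\frac1{\kappa_i}\prod_{j\ne i}\Big|1-\frac{\kappa_j}{\kappa_i}\Big|^{-1}.\tag{9}$$
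The next lemma is the usual duality between approximation and moment matching.

**Lemma 6.** *There are two probability distributions on these nodes whose moments of $1/\kappa$ agree through order $J-1$ and whose means of $\kappa$ differ by $2/\Lambda(\boldsymbol\kappa)$. If $U$ has at least $J+1$ points, then $E_J(U)$ is the maximum of $1/\Lambda(\boldsymbol\kappa)$ over nodes in $U$.*

*Proof.* Divided differences of monomials give $\sum_i\nu_i\kappa_i^{-l}=0$ for $0\le l<J$, and $\sum_i\nu_i\kappa_i=1$. The positive and negative parts of $\nu$ thus have mass $\Lambda/2$ each. Normalizing them gives the two distributions.

For $\deg Q<J$ we have $\sum_i\nu_i(\kappa_i-Q(1/\kappa_i))=1$, so $\Lambda E_J(U)\ge1$. The signs of the $\nu_i$ alternate. Equality therefore holds at the $J+1$ alternation points of the best approximation. □

*Part 1.* By Lemma 1, $\bar Y$ is a uniform subset of $Z$ of its size, given the pattern. Hence
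$$\mathbb E[\bar{\mathcal L}_g\mid\boldsymbol x,Y]=\frac1K\Big[\sum_{y\in\mathcal Y}\ell_y+\frac{\mathbb E_kg}k\sum_{y\in Z}(\bar\ell_y-\ell_y)\Big].$$
Replacing $\mathbb E_kg$ by $k$ gives the loss in Eq. (1). The last sum has absolute value at most $k$, so the difference is at most $b(g)$. The equality $\min_gb(g)=\Delta_t$ follows from Lemma 1.

*Part 2.* If $t\ge m$, interpolation at the $m$ points of $I$ gives $\Delta_t=0$. If $t<m$, apply Lemma 6 with $J=t$ and $U=I$. It shows that $\Delta_t>0$, and gives two distributions whose means differ by $2K\Delta_t$. By Eq. (2) they induce the same pattern law, so their symmetric models induce the same answer law. The MAE loss of $\boldsymbol f\equiv\boldsymbol1$ is $k/K$, which proves the claim.

*Part 3.* Use Eq. (8) with $a=K-m\ge K/2$ and $N=K-1$. The ratio there equals $(m-1)/(\sqrt N+\sqrt a)^2\le m/(2K)$, which gives the upper bound.

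For the lower bound, take $t+1$ nodes in $I$ with spacing $h=\lfloor(m-1)/t\rfloor\ge m/(2t)$. Then
$$\Lambda\le K^{t-1}\sum_{i=0}^t\frac1{h^t\,i!\,(t-i)!}=\frac{K^{t-1}2^t}{h^t\,t!}\le K^{t-1}\Big(\frac{4e}m\Big)^t,$$
and $\Delta_t\ge1/(K\Lambda)$. □

## Appendix C: The Proof of Theorem 3

Write $\bar R_{g,n}$ for the empirical risk. Since $\boldsymbol f_n$ minimizes it, Theorem 2 bounds the excess risk by
$$2b(g)+\mathbb E\max_{\boldsymbol f\in\mathcal F}\big(\bar R_g(\boldsymbol f)-\bar R_{g,n}(\boldsymbol f)\big).$$
We have $|\bar{\mathcal L}_g|\le1+\|g\|_\infty/K$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables now give Eq. (5).

For the lower bound we use Assouad's method in the following form.

**Lemma 7.** *Suppose two distributions on $I$ have means differing by $\delta K>0$, and pattern laws within total variation distance $d/n$. Then, for some class of at most $2^d$ classifiers, every learner has worst-case MAE excess risk at least $m\delta/(8K)$.*

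*Proof.* Name the distributions $\pi_\pm$ so that, in their symmetric models, each label is relevant with probability $\eta_\pm$, where $\eta_+-\eta_-=\delta$. Put $\eta=(\eta_++\eta_-)/2$.

Let $x$ be uniform on $\{1,\dots,d\}$. For $\alpha\in\{+,-\}^d$, generate $Y$ at $x$ as follows:

- with probability $1/2$, use the symmetric model of $\pi_{\alpha_x}$;
- with probability $(1-\eta)/2$, take $Y=\{1,\dots,m\}$;
- with probability $\eta/2$, take $Y=\{K\}$.

Let $\mathcal F$ consist of one Bayes classifier for each $\alpha$. Every label $y\le m$ is relevant at $x$ with probability $\frac12\pm\frac\delta4$, according to $\alpha_x$. The excess risk is therefore at least
$$\frac\delta{2Kd}\sum_{x=1}^d\sum_{y=1}^m\mathbb E\big|\hat f_y(x)-\mathbb I(\alpha_x=+)\big|.$$
Flipping $\alpha_x$ changes the law of one example by at most $\frac1{2d}\cdot\frac dn$ in total variation, and the law of the sample by at most $\frac12$. Each expectation above thus averages at least $\frac14$ over $\alpha$. □

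Applying Lemma 7 with $d=1$ to the pair from Theorem 2, for which $\delta=2\Delta_t$, completes the proof. □

## Appendix D: The Proof of Theorem 4

### D.1 Upper Bound

We combine a capture–recapture design with a Chebyshev estimator of the kind used in [10].

**Lemma 8.** *Let $1\le J\le r\le K$ be integers and $\theta=r/(8\sqrt{KJ})$. For $t=2r-1$, there is a counter with*
$$\|g\|_\infty\le2\cdot3^Jr^2,\qquad b(g)\le\frac1{\cosh(2J\operatorname{arsinh}\theta)}+2^{-r}.$$

*Proof.* Put $p_0=r/(16K)$, $v_1=4J/r$ and $y_0=1+2p_0/v_1=1+2\theta^2$. With $T_J$ the Chebyshev polynomial, define
$$V(v)=\frac{T_J(y_0-2v/v_1)}{T_J(y_0)}=\sum_{j=0}^Jc_jv^j,\qquad P(p)=\sum_{j=0}^Jc_jp^j(1-p)^{r-j}.$$
Let $\eta=1/T_J(y_0)=1/\cosh(2J\operatorname{arsinh}\theta)$.

For $v=p/(1-p)$ we have $P(p)=V(v)/(1+v)^r$. Now $|V|\le1$ on $[0,p_0]$, and $|V|\le\eta$ on $[p_0,p_0+v_1]$. For larger $v$, the bound $|T_J(y)|\le(2|y|)^J$ for $|y|\ge1$ gives
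$$|V(v)|\le\eta\,(rv/J)^J\le\eta\binom rJv^J\le\eta(1+v)^r.$$
Since $v\ge p$, it follows that
$$|P|\le1\ \text{ on }[0,1],\qquad |P|\le\eta\ \text{ on }[p_0,1].\tag{10}$$

Set $e_j=c_j/\binom rj$ for $j\le J$, and $e_j=0$ for $j>J$. Note that $e_0=1$. All roots of $V$ are positive, so its coefficients alternate in sign. Hence
$$|e_j|\le|c_j|(J/r)^j\le V(-J/r)=\frac{T_J(y_0+1/2)}{T_J(y_0)}\le T_J(3/2)\le3^J.$$
Here we used that the ratio decreases in $y_0\ge1$, as factoring $T_J$ shows.

Let $h$ be the number of distinct labels among the first $r$ answers. Let $X$ be the number of the remaining $r-1$ answers that are among these labels. Define
$$g=\frac{hr\,(1-e_{X+1})}{X+1}.$$
This counter satisfies the stated bound on $\|g\|_\infty$. Given $h$, the variable $X$ is binomial with parameters $r-1$ and $p=h/k$. Thus
$$\mathbb E_k[g\mid h]=\frac hp\sum_{j=1}^r\binom rjp^j(1-p)^{r-j}(1-e_j)=k\,(1-P(p)).$$

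By Eq. (10), it remains to show that $\Pr(h<p_0k)\le2^{-r}$. On this event $h<r/16$. So at least $r/2$ of the first $r$ answers are repeats made while fewer than $p_0k$ labels had appeared. Given the past, an answer is such a repeat with probability at most $p_0\le1/16$. A union bound over the positions gives $2^r16^{-r/2}=2^{-r}$. □

We now choose the parameters, using $L\ge3\lambda$ and taking $\varepsilon_0$ small.

*Case 1: $\lambda<K/150^2$.* Set
$$J=\big\lceil\min\{L/10,\ K^{1/3}\lambda^{2/3}\}\big\rceil,\qquad r=\big\lceil40\lambda\sqrt{K/J}\big\rceil.$$
Then $J\ge0.3\lambda$ and $J^3\le8K\lambda^2$. These inequalities imply
$$4\lambda\le14J\le r\le80\lambda\sqrt{K/J}\le150\sqrt{K\lambda}\le K.$$
In particular, Lemma 8 applies and $2r-1=\mathcal O(t_0)$.

Since $\lambda/J\le10/3$, we have $\theta\ge5\lambda/J\ge\sinh(\lambda/J)$. Lemma 8 gives
$$b(g)\le\frac1{\cosh 2\lambda}+2^{-4\lambda}\le3\varepsilon^2,\qquad \frac{\|g\|_\infty}K=\mathcal O(\lambda e^{0.11L}).$$
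By Eq. (5), the excess risk is at most
$$6\varepsilon^2+\mathcal O(\lambda e^{-0.39L})\le6\varepsilon^2+\mathcal O(\lambda\varepsilon^{1.17})\le\varepsilon.$$

*Case 2: $\lambda\ge K/150^2$.* Here $t_0\asymp K$. Take $t=K-1$ and Harris's counter [8], $g=S(t+1,s)/S(t,s)$, where $s=|\bar Y|$ and $S$ denotes the Stirling numbers of the second kind. For $k\le t$,
$$\mathbb E_kg=k^{-t}\sum_sS(t+1,s)\,k(k-1)\cdots(k-s+1)=k.$$
Every partition into $s-1$ blocks arises by merging two blocks of a partition into $s$ blocks. Therefore
$$0\le g=s+\frac{S(t,s-1)}{S(t,s)}\le s+\binom s2\le K^2.$$
Eq. (5) gives excess risk $\mathcal O(K\varepsilon^{3/2})=\mathcal O(\lambda\varepsilon^{3/2})\le\varepsilon$.

### D.2 Lower Bound

Write $N=K-1$. The hard distributions must be supported on integers. The next lemma rounds the extremal nodes of an interval while losing only a factor of two.

**Lemma 9.** *If $2J+2\le a<N$, there are two distributions on the integers in $[a/2,N]$ whose moments of $1/k$ agree through order $J-1$ and whose means differ by at least $E_J([a,N])$.*

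*Proof.* By Lemma 6, choose nodes $\boldsymbol\kappa$ in $[a,N]$ with $1/\Lambda(\boldsymbol\kappa)=E_J([a,N])$. Round them recursively:
$$k_0=\lfloor\kappa_0\rfloor,\qquad k_i=\lfloor k_{i-1}\kappa_i/\kappa_{i-1}\rfloor.$$
The ratio $k_i/\kappa_i$ is nonincreasing and loses at most $1/\kappa_i$ at step $i$. Hence $k_i/\kappa_i\ge1-(J+1)/a\ge\frac12$.

For $j>i$ we have $k_j/k_i\le\kappa_j/\kappa_i<1$. The new nodes are therefore distinct, and $|1-k_j/k_i|\ge|1-\kappa_j/\kappa_i|$ for all $j\ne i$. Eq. (9) gives $\Lambda(\boldsymbol k)\le2\Lambda(\boldsymbol\kappa)$. Now apply Lemma 6 to $\boldsymbol k$. □

Suppose $1\le t\le t_0/120$. Set
$$J=\min\{t,\lceil L\rceil\},\qquad a=16t^2/J,\qquad \Phi=t\sqrt{J/K}.$$
Either $t\le K^{1/3}\lambda^{2/3}/60$ or $t\le\lambda\sqrt{K/L}/60$. Using $J\le t$ in the first case and $J\le2L$ in the second, we obtain $\Phi\le\lambda/30$.

If $J=t$, then $a=16t\le K/6$. Otherwise $J\ge\lambda$, and $a=16K\Phi^2/J^2\le K/6$. Since $N\ge2K/3$, in both cases $16J\le a\le N/4$.

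Take the pair from Lemma 9, with mean difference $\delta K$. Eq. (8) and the inequality $(1-x)/(1+x)\ge e^{-3x}$ on $[0,\frac12]$ give
$$\delta\ge\tfrac14e^{-3J\sqrt{a/N}}\ge\tfrac14e^{-15\Phi}\ge\tfrac14\sqrt\varepsilon.\tag{11}$$

We next compare the two pattern laws. If $J=t$, they coincide by Eq. (2). Otherwise $J\ge L$. Replace the coefficients of the polynomial in Eq. (2) by their absolute values, and sum over all patterns. Adding an annotator to a pattern with $s$ blocks multiplies its contribution by $su+(1+su)$. The sum is therefore dominated, coefficient by coefficient, by $\prod_{i=1}^{t-1}(1+2iu)$, and hence by $e^{t^2u}$.

The $j$-th moments of $u$ agree for $j<J$, and differ by at most $(2/a)^j$ otherwise. Since $2t^2/a=J/8$, the total variation distance is at most
$$\frac12\sum_{j\ge J}\frac{(J/8)^j}{j!}\le\frac12\sum_{j\ge J}\Big(\frac e8\Big)^j\le e^{-J}\le\frac dn.$$

By Lemma 7 and Eq. (11), every learner has worst-case excess risk at least $\delta/12\ge\sqrt\varepsilon/48$. This exceeds $\varepsilon$ when $\varepsilon_0<48^{-2}$. Hence $t^*>t_0/120$. □

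## Appendix E: The Proof of Theorem 5

Put $\sigma=\sqrt{8\tau}/3$ and $z_k=\sqrt{K/k}$. Substituting $H(z)=Q(z^2/K)/K$ in Eq. (4) gives
$$\Delta_t=\min_H\ \max_{1\le k<K}|z_k^{-2}-H(z_k)|,\tag{12}$$
where $H$ ranges over real even polynomials of degree at most $2t-2$. We show that, in the limit, these polynomials behave like entire functions of exponential type $\sigma$. Implied constants may depend on $\tau$.

### E.1 Two Classical Results

Bernstein's theorem [16] states that, for $\sigma>0$, the best uniform approximation of $1/(1+\zeta^2)$ on $\mathbb R$ by entire functions of exponential type at most $\sigma$ is attained and has error $e^{-\sigma}/2$. The approximant may be taken even and real on $\mathbb R$. The substitution $z^2=1+\zeta^2$ preserves even entire functions and their type. Over such functions, therefore,
$$\min_H\ \sup_{z\ge1}|z^{-2}-H(z)|=\tfrac12e^{-\sigma}.\tag{13}$$

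The Tricomi–Carlitz polynomials with parameter $1$ are defined by $P_{-1}=0$, $P_0=1$ and $P_{h+1}=\xi P_h-P_{h-1}/(h+1)$. Let $\mu$ place mass
$$w_k=\frac{k^{k-1}e^{-k}}{2\,k!}\asymp k^{-3/2}$$
at each of the points $\pm k^{-1/2}$, $k\ge1$. Carlitz's orthogonality relation [17], [18] is $\int P_hP_l\,d\mu=\mathbb I(h=l)/(h+1)!$.

We rescale these polynomials using $\beta_h=\sqrt2\,\Gamma(\frac{h+3}2)/\Gamma(\frac{h+2}2)$. This sequence increases and satisfies $\beta_h\beta_{h-1}=h+1$, so $h+1\le\beta_h^2\le h+2$. For $q_h=\beta_0\cdots\beta_{h-1}P_h$, with $q_{-1}=0$ and $q_0=1$, we obtain
$$q_{h+1}+q_{h-1}=\beta_h\xi q_h,\qquad\int q_hq_l\,d\mu=\mathbb I(h=l)\,\frac{\beta_0}{\beta_h}.\tag{14}$$
Define
$$A_j(z)=(-1)^jq_{2j}(z/\sqrt K),\qquad\omega_j=\frac{(2j)^{3/2}}{3\sqrt K}.$$
Note that $\omega_t\to\sigma$.

**Lemma 10.**

*(a) If $j=j(K)\le t$ and $\omega_j\to\omega>0$, then $A_j(z)\to\cos\omega z$ locally uniformly on $\mathbb C$. Moreover, $\max_{j\le t}|A_j(z)|\le\cosh(\sigma|z|)+o(1)$ locally uniformly.*

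*(b) $\sum_{h\le2t}|q_h(k^{-1/2})|=\mathcal O(t)$, uniformly over integers $k\ge1$.*

*Proof.* (a) Write $q_h(\xi)=\sum_{l\equiv h}(-1)^{(h-l)/2}a_{h,l}\xi^l$, with congruences modulo two. By Eq. (14), $a_{h,0}=1$ for even $h$, and
$$a_{h,l}=\sum_{i<h,\ i\equiv l-1}\beta_i\,a_{i,l-1}\qquad(l\ge1,\ h\equiv l).$$
These coefficients are nonnegative and nondecreasing along $h\equiv l$. Each is a sum of products of $l$ distinct $\beta_i$, so $a_{h,l}\le(\sum_{i<h}\beta_i)^l/l!$.

Since $\beta_i\sim\sqrt i$, induction on $l$ gives $a_{h,l}\sim(h^{3/2}/3)^l/l!$ as $h\to\infty$. Dominated convergence in
$$A_j(z)=\sum_l(-1)^l\,a_{2j,2l}\,K^{-l}z^{2l}$$
proves the first claim. Taking absolute values and using $a_{2j,2l}\le a_{2t,2l}$ proves the second.

(b) Evaluate all polynomials at $\xi=k^{-1/2}$. Suppose first that $k\ge2t+2$, so that $\gamma_h:=\beta_h\xi\le1$ for $h\le2t$. By Eq. (14),
$$D_h:=q_h^2+q_{h-1}^2-\gamma_hq_hq_{h-1}=q_h^2+q_{h+1}^2-\gamma_hq_hq_{h+1}\ge\tfrac12(q_h^2+q_{h+1}^2).$$
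Consequently,
$$D_{h+1}-D_h=-(\gamma_{h+1}-\gamma_h)\,q_hq_{h+1}\le(\gamma_{h+1}-\gamma_h)D_h.$$
As $D_0=1$, we get $D_h\le e$ and $q_h^2\le2e$ for $h\le2t$.

If $k<2t+2$, apply Bessel's inequality to the indicator of the atom $\xi$. This gives $\sum_h\beta_hq_h^2\le\beta_0/w_k=\mathcal O(t^{3/2})$. Since $\sum_{h\le2t}\beta_h^{-1}=\mathcal O(t^{1/2})$, the Cauchy–Schwarz inequality proves the claim. □

### E.2 Lower Bound

Let $H_K$ attain Eq. (12), and pass to a subsequence along which $\Delta_t$ tends to its lower limit. Let $M_K$ be the larger of $1$ and the maximum of $|H_K|$ on the closed complex unit disc.

For $k<K$ we have $|H_K(z_k)|\le2$. For $k\ge K$ the point $z_k$ lies in the disc. The even polynomial
$$G_K(z)=\frac{H_K(z)-H_K(\mathrm i)}{1+z^2}$$
therefore satisfies $|G_K(z_k)|\le3M_K/(1+K/k)$ for all $k\ge1$. Thus
$$\int G_K(\sqrt K\xi)^2\,d\mu(\xi)=\mathcal O\Big(M_K^2\sum_{k\ge1}\frac{k^{-3/2}}{(1+K/k)^2}\Big)=\mathcal O(M_K^2K^{-1/2}).$$
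Expand $G_K(\sqrt K\xi)$ in the polynomials $q_{2j}$, $j<t$. Eq. (14) and the Cauchy–Schwarz inequality give, for complex $z$,
$$|G_K(z)|^2=\mathcal O\Big(M_K^2K^{-1/2}\sum_{j<t}\beta_{2j}|A_j(z)|^2\Big)=\mathcal O\Big(M_K^2\max_{j<t}|A_j(z)|^2\Big).$$
By Lemma 10(a) and Montel's theorem, the functions $H_K/M_K$ form a normal family. Every limit is even and is $\mathcal O((1+|z|^2)e^{\sigma|z|})$, so it has exponential type at most $\sigma$.

The points $z_k$ with $k<K$ become dense in every bounded subinterval of $[1,\infty)$. If $M_K$ were unbounded, some limit would vanish on $[1,\infty)$ while having maximum modulus one on the unit disc. This is impossible for an entire function.

Hence $M_K$ is bounded, and a subsequence of $H_K$ converges locally uniformly to an even entire function $H$ of type at most $\sigma$. By the same density and Eq. (13),
$$\liminf\Delta_t\ge\sup_{z\ge1}|z^{-2}-H(z)|\ge\tfrac12e^{-\sigma}.$$

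### E.3 Upper Bound

Fix $0<\delta<\sigma/2$. Let $H_*$ attain Eq. (13) for type $\sigma-2\delta$, and put $W(z)=(\sin(\delta z)/(\delta z))^2$. On the real line, $0\le W\le1$ and $1-W\le\delta^2z^2/3$. Hence
$$\sup_{z\ge1}|z^{-2}-W(z)H_*(z)|\le\tfrac12e^{2\delta-\sigma}+\tfrac13\delta^2.$$

The function $H_*$ is bounded on $\mathbb R$, so $WH_*$ is even, square integrable and of type at most $\sigma$. By the Paley–Wiener theorem, it is the cosine transform of a function in $L^2(0,\sigma)$. Approximate that function within $\delta$ in $L^1$ by a real, continuously differentiable $\psi$ with compact support in $(0,\sigma)$. Then $H(z)=\int_0^\sigma\psi(\omega)\cos(\omega z)\,d\omega$ satisfies
$$\sup_{z\ge1}|z^{-2}-H(z)|\le\tfrac12e^{2\delta-\sigma}+\tfrac13\delta^2+\delta.\tag{15}$$

Extend $\psi$ by zero and define
$$H_K(z)=\frac1{\sqrt K}\sum_{j\ge0}\beta_{2j}\,\psi(\omega_j)\,A_j(z).$$
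For large $K$, only indices $j<t$ of order $t$ contribute, so $H_K$ is admissible in Eq. (12). On these indices, $\beta_{2j}/\sqrt K\sim\omega_{j+1}-\omega_j$ uniformly. Lemma 10(a) and convergence of Riemann sums show that $H_K\to H$ locally uniformly.

To control large $z_k$, use Eq. (14) and sum by parts:
$$zH_K(z)=\sum_{j<t}(-1)^j\big(\psi(\omega_j)-\psi(\omega_{j+1})\big)\,q_{2j+1}(z/\sqrt K).$$
Since $\omega_{j+1}-\omega_j=\mathcal O(1/t)$, Lemma 10(b) gives $|H_K(z_k)|\le C_\psi/z_k$, with $C_\psi$ independent of $k$ and $K$. Also $H(z)\to0$ as $z\to\infty$ along the real line. Together with local uniform convergence, this yields
$$\max_{1\le k<K}|H_K(z_k)-H(z_k)|\to0.$$

By Eqs. (12) and (15), $\limsup\Delta_t\le\frac12e^{2\delta-\sigma}+\frac13\delta^2+\delta$. Letting $\delta\to0$ and combining with the lower bound proves Eq. (7). □
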